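\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\A}{\mathcal{A}}
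\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ch}{\hat{\mathcal C}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\puni}{p_{\mathrm{uni}}}
\newcommand{\phat}{\hat p_{\mathrm{uni}}}
\newcommand{\ppol}{p_{\mathrm{polar}}}

\title{Selective Inference for Clustering\\ Under an Unknown Unimodal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test that compares two clusters must allow for the fact that the same data produced them. \citet{ChenGao} give such a test for any clustering algorithm, provided that the observations are Gaussian and that the two clusters contain at least $p+2$ of them, where $p$ is the number of features. We remove both requirements. Our $p$-value controls the selective Type I error in finite samples, in every dimension, whenever the tested observations share an \emph{arbitrary unknown density with convex level sets}. The construction lets one of the observations stand in for the unknown mode, and a version of it needs only one run of the clustering algorithm per tested observation. The test is conservative, which we show to be unavoidable. Its detection threshold is minimax optimal, including the constant. For $n$ observations in Gaussian groups with covariances at most $\I_p$ and $p\gg\log n$, it detects a separation of $(1+\epsilon)p/\sqrt{2\log n}$ between the means, while at $(1-\epsilon)p/\sqrt{2\log n}$ every valid test has asymptotically trivial worst-case power. For $k$-means and a class containing all log-concave and $t$ distributions, a second test needs a separation of order only $\sqrt{\log n+p/n}$.
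\end{abstract}

\section{Introduction}
\label{sec:intro}

Cluster analysis is often used to argue that a sample contains several populations, such as cell types or subtypes of a disease. A clustering algorithm, however, returns groups whether or not such populations exist. A two-sample test applied to those groups then counts the algorithm's own split as evidence.

Conditional selective inference corrects for this \citep{Fithian,GBW}. Let $\X\in\R^{n\times p}$ be the data and $\mathcal C(\X)$ the partition returned by the algorithm. For two disjoint sets of observations $\Ch_1$ and $\Ch_2$, the \emph{selection event} is $\A=\{\x:\Ch_1,\Ch_2\in\mathcal C(\x)\}$. A test controls the \emph{selective Type I error}, or is \emph{valid}, at level $\alpha$ if
\begin{equation}
\label{eq:valid}
\Prob(\text{the test rejects}\mid \X\in\A)\le\alpha
\end{equation}
for every null distribution that gives $\A$ positive probability.

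The usual model has independent rows $\X_i\sim\N_p(\bmu_i,\bSigma)$. \citet{ChenGao} recently removed the need to know $\bSigma\succ0$. For any clustering algorithm, their $p$-value $\ppol$ satisfies \eqref{eq:valid} with equality under
\begin{equation}
\label{eq:gaussnull}
H_0':\ \bmu_i\text{ is the same for all }i\in\Ch_1\cup\Ch_2,
\end{equation}
as long as $r=|\Ch_1|+|\Ch_2|\ge p+2$. They leave the extension to non-Gaussian data open.

A simple example shows how much rests on normality. Draw $n$ numbers from one $t$ distribution with five degrees of freedom, and form two clusters by average linkage. With probability bounded away from zero, the algorithm splits off a few extreme values. No Gaussian distribution explains such values, so $\ppol$ reports two populations. Its selective Type I error tends to one (Proposition~\ref{prop:fail}).

In this paper we replace the Gaussian model by a condition on shape alone. Call a density $f$ on $\R^p$ \emph{unimodal} if every level set $\{\y:f(\y)>h\}$ is convex \citep[convex unimodality in][]{DJ}. We test
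\begin{equation}
\label{eq:null}
\begin{aligned}
H_0^{\mathrm{uni}}:\ &\text{the rows }\X_i,\ i\in\Ch_1\cup\Ch_2,\text{ are independent draws from one unimodal}\\
&\text{density }f\text{, and are independent of the other rows.}
\end{aligned}
\end{equation}
The other rows may have any joint distribution. This null contains \eqref{eq:gaussnull} for every $\bSigma$. It also contains all log-concave densities and all multivariate $t$ densities, including the Cauchy. It requires no moments, symmetry, or smoothness.

Our main result, Theorem~\ref{thm:main}, gives a $p$-value $\puni$ that satisfies \eqref{eq:valid} under \eqref{eq:null} for every clustering algorithm and all $n$ and $p$. The key observation is that, given certain auxiliary variables, one of the tested rows is a mode for all the others. Moving rows toward it cannot decrease the conditional likelihood, and this leads to a truncated gamma reference distribution. We do not know which row it is, so we try each of the $r$ candidates and report the largest $p$-value.

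We then determine what this generality costs. A test that is exact over all of \eqref{eq:null} has no power (Proposition~\ref{prop:exact}), so the inequality in \eqref{eq:valid} cannot be made an equality. Against Gaussian groups with covariances at most $\I_p$, the test $\puni$ is consistent once the means are of order $p/\sqrt{\log n}+\sqrt{\log n}$ apart. When $p\gg\log n$, its threshold is $p/\sqrt{2\log n}$, and no valid test has a smaller one (Theorems~\ref{thm:power} and~\ref{thm:lower}). The linear dependence on $p$ disappears for a smaller null class that still contains the log-concave and $t$ distributions (Theorem~\ref{thm:convex}).

\subsection{Related work}

The closest work is \citet{ChenGao}, whose formulation we adopt. It builds on tests for a known covariance \citep{GBW,ChenWitten} and for an unknown isotropic covariance \citep{YunBarber}. \citet{GonzalezDelgado} allow dependent rows. All of these assume Gaussian data. \citet{Dharamshi} handle non-Gaussian data by clustering a randomized copy of the sample, with a large-sample guarantee.

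Unimodality is a familiar null hypothesis for clustering. \citet{Helgeson} compare a clustering with clusterings of an estimated unimodal distribution, and \citet{Hivert} apply the dip test to one feature of selected clusters. Tests that use distances from each observation to the others were proposed by \citet{Kalogeratos} and developed by \citet{Kolyvakis}. \citet{Eckle} test monotonicity around a candidate mode, \citet{GuoShah} test whether all projections are unimodal, and \citet{Dunn} give a finite-sample test of log-concavity. These tests do not condition on the output of a clustering algorithm. We know of no earlier nontrivial test that satisfies \eqref{eq:valid} over all unimodal densities.

Several of our tools are classical. The auxiliary variables are those of slice sampling \citep{Neal}, and radial monotonicity about a known mode goes back to \citet{OlshenSavage}. Our statistic is that of \citet{Hill}, applied to neighbor distances as in \citet{LevinaBickel}. Taking the largest of several $p$-values is the intersection--union principle \citep{Berger}.

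\subsection{Notation and organization}

We write $\x$ for a realization of $\X$, $\x_i$ for its $i$th row, and $n_l=|\Ch_l|$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\op}$ denote the Euclidean, Frobenius, and operator norms. Also, $\dir(\y)=\y/\|\y\|$, and $\Phi$ is the standard normal distribution function. The algorithm $\mathcal C$ is a measurable map to partitions with $K$ nonempty clusters; any random seed is held fixed. It is \emph{equivariant} if, for almost every $\x$, permuting the rows permutes the partition in the same way. A test is a function $\varphi(\x)\in[0,1]$, and $\alpha\in(0,1)$.

Section~\ref{sec:setup} reviews the Gaussian test and the obstacles to extending it. Section~\ref{sec:method} constructs $\puni$, and Section~\ref{sec:computation} discusses computation. Section~\ref{sec:power} studies power, and Section~\ref{sec:discussion} lists open questions. Proofs are in the appendices.

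\section{Testing whether two estimated clusters come from one population}
\label{sec:setup}

\subsection{Selective inference under normality}

Under \eqref{eq:gaussnull}, the sample mean and sample covariance of the $r$ tested rows are sufficient for their distribution. \citet{ChenGao} condition on these two statistics, on the untested rows, and on $\A$. They define $\ppol$ as the resulting upper tail probability of Hotelling's $T^2$. Their Theorem~3.1 and Proposition~3.3 show that it is free of unknown parameters and is uniform given $\A$ when $r\ge p+2$.

We need one special case. Let $p=1$ and $K=2$, and let the algorithm be invariant to location and scale. Write $u(\x)$ for the between-cluster sum of squares divided by the total sum of squares. Then
\begin{equation}
\label{eq:polar}
\ppol=\Prob_0\big(u(\X)\ge u(\x)\mid\X\in\A\big),
\end{equation}
where the rows are independent $\N(0,1)$ under $\Prob_0$.

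\subsection{Challenges without normality}

\citet[Section~5.3]{ChenGao} found in simulations that $\ppol$ is anticonservative for $t$ data after average linkage. The next result shows that the error can be as large as possible.

\begin{proposition}[The Gaussian test under heavy tails]
\label{prop:fail}
Let $p=1$ and $K=2$, and use single, complete, or average linkage. Let the rows be independent $t_\nu$ variables with $\nu>2$. Fix $j\ge1$, and put $\Ch_1=\{1,\ldots,j\}$ and $\Ch_2=\{j+1,\ldots,n\}$. Then $\Prob(\ppol\le\alpha\mid\X\in\A)\to1$ as $n\to\infty$.
\end{proposition}

One might hope to repair the test by conditioning on a larger sufficient statistic. This fails, because the unordered sample is complete even within the log-concave family, and it already determines the clusters.

\begin{proposition}[Exact tests have no power]
\label{prop:exact}
Let $K=2$ and $n_1\ne n_2$, and let the algorithm be equivariant. Suppose that $\E(\varphi\mid\X\in\A)=\alpha$ whenever the rows are independent draws from one positive log-concave density. Then $\E(\varphi\mid\X\in\A)=\alpha$ also when the rows are independent with any density $f_1$ on $\Ch_1$ and any density $f_2$ on $\Ch_2$, provided that $\A$ has positive probability.
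\end{proposition}

We therefore look for a stochastic bound on the test statistic in place of a pivot.

\section{Selective $p$-value under an unknown unimodal distribution}
\label{sec:method}

\subsection{One observation acts as the mode}

Attach to each tested row a \emph{height} $H_i=U_if(\X_i)$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of $\X$. The heights appear only in the analysis.

\begin{proposition}[A common mode]
\label{prop:mode}
Under \eqref{eq:null}, given the heights and the untested rows, the tested rows are independent and $\X_i$ is uniform on the convex set $L_i=\{f>H_i\}$. If $a^*$ indexes the largest height, then $\X_{a^*}\in L_i$ for every tested row $i$.
\end{proposition}

Thus each $\X_i$ can move along the segment toward $\X_{a^*}$ without leaving $L_i$. The unknown mode in $\R^p$ has been replaced by an unknown index with $r$ possible values.

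\subsection{The statistic and the perturbed data}

Fix an integer $m$ with $1\le m<\min(n_1,n_2)$. (If a tested cluster is a single observation, we set the $p$-value to one.) Take a tested row $a$, which we call the \emph{anchor}. Let $J_a$ index the $m$ rows of the \emph{other} tested cluster that are nearest to $\x_a$. Let $\tau_a$ be the distance from $\x_a$ to the next nearest row of that cluster. Ties have probability zero. Define
\begin{equation}
\label{eq:T}
T_a=p\sum_{i\in J_a}\log\frac{\tau_a}{\|\x_i-\x_a\|}.
\end{equation}
If the $m$ neighbors were uniform in the ball of radius $\tau_a$ about $\x_a$, then $T_a$ would have the gamma distribution $G_m$, with density proportional to $t^{m-1}e^{-t}$. A gap between the clusters forces the neighbors toward the boundary of the ball. Small values of $T_a$ are therefore evidence against \eqref{eq:null}.

For $t>0$, let $\x'_a(t)$ be the data set in which each row $i\in J_a$ is replaced by
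\begin{equation}
\label{eq:path}
\x_a+\tau_a\Big(\frac{\|\x_i-\x_a\|}{\tau_a}\Big)^{t/T_a}\dir(\x_i-\x_a)
\end{equation}
and all other rows are unchanged. This data set has the same $J_a$ and $\tau_a$ as $\x$, and its statistic is $t$. We have $\x'_a(T_a)=\x$, and larger values of $t$ pull the neighbors into the gap. The values that preserve the tested clusters form the set
\[
\cS_a=\{t>0:\x'_a(t)\in\A\}.
\]

\begin{proposition}[Distribution of the statistic]
\label{prop:gamma}
Under \eqref{eq:null}, there is a $\sigma$-field $\mathcal F$ that determines $a^*$, the curve $t\mapsto\X'_{a^*}(t)$, and a number $t_0\in[0,\infty)$, such that $T_{a^*}$ given $\mathcal F$ has the distribution $G_m$ truncated to $(t_0,\infty)$.
\end{proposition}

In this conditional distribution, the unknown density enters only through $t_0$. A positive $t_0$ removes small values of the statistic, so $t_0=0$ is the least favorable case.

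\subsection{The selective $p$-value}

With the convention $0/0=1$, define
\begin{equation}
\label{eq:puni}
p_a=\frac{G_m\big(\cS_a\cap(0,T_a]\big)}{G_m(\cS_a)},
\qquad
\puni=\max_{a\in\Ch_1\cup\Ch_2}p_a .
\end{equation}

\begin{theorem}[Selective Type I error under unimodality]
\label{thm:main}
For every $n$, every $p$, and every clustering algorithm, under null \eqref{eq:null},
\[
\Prob\big(\puni\le\alpha\ \big|\ \Ch_1,\Ch_2\in\mathcal C(\X)\big)\le\alpha
\qquad\text{for all }\alpha\in(0,1),
\]
whenever the conditioning event has positive probability.
\end{theorem}

\begin{remark}[Pairs chosen from the data]
The proof applies to any measurable set $\A$. If the analyst tests, say, the two clusters that are farthest apart, it is enough to include that choice in the definition of $\A$.
\end{remark}

\section{Computing the selective $p$-value}
\label{sec:computation}

The sets $\cS_a$ are one-dimensional, but they have no closed form for a general algorithm. Checking a single point of each is enough for a valid test. Fix $\lambda>1$, and do the following for each anchor $a$.
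\begin{enumerate}
\item Compute $T_a$ from \eqref{eq:T}.
\item Run the clustering algorithm on $\x'_a(\lambda T_a)$.
\item If it returns $\Ch_1$ and $\Ch_2$, set $\hat p_a=\min\{1,\lambda^{-m}e^{(\lambda-1)T_a}\}$. Otherwise set $\hat p_a=1$.
\end{enumerate}
Report $\phat=\max_a\hat p_a$. This takes $r$ runs of the algorithm and no random sampling.

\begin{proposition}[One run per anchor suffices]
\label{prop:onerun}
Theorem~\ref{thm:main} holds with $\phat$ in place of $\puni$. Moreover, $p_a\le\hat p_a$ whenever $[T_a,\lambda T_a]\subseteq\cS_a$.
\end{proposition}

\section{Conditional power and recovery probability}
\label{sec:power}

Fix $K\ge2$ and $\beta\in(0,1/K]$. Let $n\to\infty$, with $p$ depending on $n$ in any way. The observations form true groups $\mathcal C_1,\ldots,\mathcal C_K$, each of size at least $\beta n$. Let $\mathcal P(\delta)$ be the set of distributions with independent rows such that
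\[
\X_i\sim\N_p(\bmu_l,\bSigma_l)\ \text{ for }i\in\mathcal C_l,
\qquad 0\prec\bSigma_l\preceq\I_p,
\qquad \min_{l\ne l'}\|\bmu_l-\bmu_{l'}\|\ge\delta .
\]
The bound $\I_p$ only fixes the unit of length; the tests do not use it. We take $\Ch_1=\mathcal C_1$ and $\Ch_2=\mathcal C_2$. In the terminology of \citet{ChenGao}, $\Prob(\X\in\A)$ is then the recovery probability, and the rejection probability given $\A$ is the conditional power.

\subsection{The optimal separation under unimodality}

A statement about power needs some assumption on the algorithm. Call it \emph{separating}, with a constant $B\ge4$ free of $n$ and $p$, if it has the following property. Whenever $K$ groups of size at least $\beta n/2$ partition the rows and lie in balls of a common radius $R$ whose centers are more than $BR$ apart, the algorithm returns those groups. Single, complete, and average linkage are separating with $B=4$. The global minimizer of the $k$-means objective is separating with $B=4+2\sqrt{2/\beta}$ (Appendix~\ref{app:power}). All four are equivariant.

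\begin{theorem}[Power of the proposed tests]
\label{thm:power}
Let the algorithm be separating, and take $m=\lceil\log^2n\rceil$ and $\lambda=1+m^{-1/2}$. Fix $\epsilon>0$, and suppose that
\begin{equation}
\label{eq:sep}
\delta\ge(1+\epsilon)\frac{p}{\sqrt{2\log n}}+6B\big(\sqrt p+\sqrt{\log n}\big).
\end{equation}
Then, uniformly over $\mathcal P(\delta)$,
\[
\Prob\Big(\X\in\A\ \text{ and }\ \puni\le\phat\le2n^{-\epsilon/(2+\epsilon)}\Big)\to1 .
\]
\end{theorem}

The next result shows that the leading term of \eqref{eq:sep} cannot be improved by any test.

\begin{theorem}[A matching lower bound]
\label{thm:lower}
Let $K=2$ and $p/\log n\to\infty$, and let the algorithm be separating and equivariant. Fix $\sigma\in(0,1)$ and $0<\theta<1-\sigma$, and put $\delta=\theta p/\sqrt{2\log n}$. Let $\bv$ be a unit vector. Under $\Prob_1$, the rows in $\mathcal C_1$ are $\N_p(\mathbf 0,\I_p)$ and those in $\mathcal C_2$ are $\N_p(\delta\bv,\sigma^2\I_p)$, all independent. Under $\Prob_2$ the two distributions are exchanged. Then $\Prob_l(\X\in\A)\to1$ for $l=1,2$, but every sequence of tests that is valid at level $\alpha$ under \eqref{eq:null} satisfies
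\[
\limsup_{n\to\infty}\ \min_{l=1,2}\ \E_l(\varphi\mid\X\in\A)\le\alpha .
\]
\end{theorem}

Both distributions belong to $\mathcal P(\delta)$, and $\sigma$ may be arbitrarily small. When $p\gg\log n$, the second term of \eqref{eq:sep} is negligible. The minimax threshold for two groups is therefore
\[
\delta^*=\{1+o(1)\}\,\frac{p}{\sqrt{2\log n}},
\]
and both $\puni$ and $\phat$ attain it. The lower bound has a geometric explanation. A long cone can be attached to a high-dimensional ball with almost no gain in volume, and the tighter group can sit inside the cone.

When $p=O(\log n)$, condition \eqref{eq:sep} asks for a separation of order $\sqrt{\log n}$. This order is needed merely to recover the groups. For identity covariances and nearly equal group sizes, \citet[Theorem~2.3]{ChenYang} show that every method fails at exact recovery, in the worst case, when $\delta^2\le(8-\epsilon)\log n$.

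\subsection{Log-concave and $t$ distributions}

Call a density \emph{$(-1/p)$-concave} if $f^{-1/p}$ is a convex function from $\R^p$ to $(0,\infty]$. Such densities are unimodal, and they include all log-concave and multivariate $t$ densities. For this smaller null class, we give a test after $k$-means that needs far less separation.

Let $\Ch_1,\ldots,\Ch_K$ globally minimize the $k$-means objective. Put $b=\lceil\log_2(1/\alpha)\rceil$, and do not reject unless $n_1,n_2>b$. Call the $b$ lowest-indexed rows of each tested cluster \emph{probes}. Let $\bc_l$ be the mean of the rows of $\Ch_l$ that are not probes, and put $\e_i=\x_i-\bc_l$ for $i\in\Ch_l$. Let $\mathbf E$ be the matrix whose rows are the residuals $\e_i$ of the non-probes. Define
\[
D=\min_{l\ne l'}\|\bc_l-\bc_{l'}\|,\qquad
\bu_{ll'}=\dir(\bc_l-\bc_{l'}),\qquad
\eta=\frac{\min_ln_l}{50n},
\]
and the convex set
\[
Z=\Big\{\y\in\R^p:\ \|\y\|<\eta D\sqrt{n/b}\ \text{ and }\ |\bu_{ll'}^\top\y|<\eta D\text{ for all }l\ne l'\Big\}.
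\]
The \emph{probe test} rejects if $D>0$, $\|\mathbf E\|_{\op}\le\eta D\sqrt n$, and $\e_i\in Z$ for all $i\le n$.

\begin{theorem}[A test for log-concave and $t$ distributions]
\label{thm:convex}
For all $n$ and $p$, the probe test is valid at level $\alpha$ under \eqref{eq:null} with any $(-1/p)$-concave $f$. Moreover, there is a constant $C=C(\alpha,\beta,K)$ such that, if $\delta^2\ge C(\log n+p/n)$, then with probability tending to one uniformly over $\mathcal P(\delta)$, $k$-means returns the true groups and the test rejects.
\end{theorem}

In the range $p<n$ covered by $\ppol$, this separation is within a constant factor of the one needed for recovery. The constant is large, so the result concerns rates only.

\section{Discussion}
\label{sec:discussion}

We have shown that finite-sample selective inference after an arbitrary clustering algorithm needs neither normality nor a restriction on the dimension. Unimodality is enough, and a truncated gamma test attains the best separation threshold that this assumption permits.

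Several limitations and questions remain. First, $\puni$ is not meant to be more powerful than $\ppol$. When the Gaussian model is credible and $r\ge p+2$, the latter is exact and should be preferred. Second, our power results are asymptotic, and we have not studied the choice of $m$ and $\lambda$ numerically. Third, Theorem~\ref{thm:lower} uses groups with different variances, although any fixed ratio gives the order $p/\sqrt{\log n}$. We do not know the threshold when the covariances are exactly equal. Fourth, Theorem~\ref{thm:convex} is specific to the global $k$-means solution, and a version for arbitrary algorithms would be useful. Finally, count data have no density and require a different argument.

\appendix

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Proposition~\ref{prop:fail}}

Write $\Prob_t$ for the distribution of the $t_\nu$ sample. Throughout, $n$ is large, and $c_0,c_1>0$ depend only on $\nu$ and $j$.

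\emph{Step 1: the probability of selection.} For $c>0$, consider the event that $\X_i\in[4c,5c]$ for $i\le j$ and $|\X_i|\le c$ for $i>j$. On it, every distance within a tested cluster is smaller than every distance between the two, so it implies $\X\in\A$. Under $\Prob_t$ with $c=n^{1/\nu}$, both $\Prob_t(4c\le\X_1\le5c)$ and $\Prob_t(|\X_1|>c)$ are of order $1/n$. Under $\Prob_0$ with $c=\sqrt{2\log n}$, the first probability is at least $n^{-25}$ and the second is at most $1/n$. Hence
\[
\Prob_t(\A)\ge c_0n^{-j},\qquad \Prob_0(\A)\ge e^{-1}n^{-25j}.
\]

\emph{Step 2: a typical sample.} Let $\mathcal G$ be the event that $|\bar\X|\le1$, that $\sum_i(\X_i-\bar\X)^2\le2n\nu/(\nu-2)$, and that at least $j$ observations lie above $n^{1/(2\nu)}+1$ and at least $j$ lie below its negative. The expected number of observations in each of these tails is of order $\sqrt n$. Together with the law of large numbers, this gives $\Prob_t(\mathcal G)\to1$. The event $\mathcal G$ is invariant under permutations, and the $\binom nj$ permuted versions of $\A$ are disjoint. So $\Prob_t(\mathcal G^c\cap\A)\le\Prob_t(\mathcal G^c)/\binom nj$, and Step 1 gives $\Prob_t(\mathcal G\mid\A)\to1$.

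\emph{Step 3: the $p$-value.} On the line, each of the three linkages merges only adjacent intervals of observations. On $\A$, therefore, $\Ch_1$ consists of the $j$ largest or the $j$ smallest values. On $\A\cap\mathcal G$, the between-cluster sum of squares is at least $n^{1/\nu}$, so $u(\x)\ge c_1n^{1/\nu-1}$.

Under $\Prob_0$, $u(\X)$ is the square of one coordinate of a uniform point on the unit sphere of $\R^{n-1}$. The standard bound for spherical caps gives $\Prob_0\{u(\X)\ge s\}\le2e^{-(n-1)s/2}$. By \eqref{eq:polar}, on $\A\cap\mathcal G$,
\[
\ppol\le2e\,n^{25j}\exp\big\{-c_1(n-1)n^{1/\nu-1}/2\big\}\to0 .
\]
This proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

We adapt the classical completeness argument for order statistics \citep[Chapter~4]{LR}. Put $\psi=(\varphi-\alpha)\one_\A$, and let $\phi$ be the standard Gaussian density on $\R^p$. Let $h_1,\ldots,h_n$ be smooth functions with compact support. For all sufficiently small $t_1,\ldots,t_n$, the function $\phi\,(1+\sum_jt_jh_j)$ is positive and its logarithm has a negative definite Hessian. It is thus proportional to a log-concave density, and
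\[
\int\psi(\x)\prod_{i=1}^n\phi(\x_i)\Big\{1+\sum_{j=1}^nt_jh_j(\x_i)\Big\}\,d\x=0 .
\]
The left side is a polynomial in $t_1,\ldots,t_n$, so the coefficient of $t_1\cdots t_n$ vanishes:
\[
\int\Big\{\sum_\pi\psi(\pi\x)\Big\}\prod_{i=1}^n\phi(\x_i)h_i(\x_i)\,d\x=0,
\]
where $\pi$ ranges over all permutations of the rows. Since the $h_i$ are arbitrary, $\sum_\pi\psi(\pi\x)=0$ almost everywhere.

Let $\Gamma$ be the group of permutations that preserve both $\Ch_1$ and $\Ch_2$. For almost every $\x\in\A$, equivariance and $n_1\ne n_2$ show that $\pi\x\in\A$ exactly when $\pi\in\Gamma$. Hence $\sum_{\pi\in\Gamma}\psi(\pi\x)=0$ almost everywhere on $\A$. Off $\A$, every term of this sum is zero almost everywhere. The joint density built from $f_1$ and $f_2$ is invariant under $\Gamma$, so integrating the sum against it gives $\E\psi=0$. \qed

\section{Proofs for Sections~\ref{sec:method} and~\ref{sec:computation}}

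\subsection{Proof of Proposition~\ref{prop:mode}}

The pairs $(\X_i,H_i)$ are independent of each other and of the untested rows. Each has joint density $\one\{0<h<f(\y)\}$. The marginal density of $H_i$ at $h$ is the volume of $\{f>h\}$, which is at most $1/h$. So $L_i$ has finite positive volume almost surely, and $\X_i$ given $H_i$ is uniform on $L_i$. Finally, $f(\X_{a^*})>H_{a^*}\ge H_i$. \qed

\subsection{Proof of Proposition~\ref{prop:gamma}}

\emph{Step 1: conditioning.} Condition on the heights and the untested rows. This fixes $a=a^*$ and the sets $L_i$. Condition also on $J_a=J$ and on every row outside $J$. These rows include $\X_a$. They also determine $\tau=\tau_a$, which is the smallest distance from $\X_a$ to a row of the other tested cluster outside $J$. The event $J_a=J$ says exactly that $\|\X_i-\X_a\|<\tau$ for each $i\in J$. By Proposition~\ref{prop:mode}, the rows in $J$ therefore have conditional density proportional to
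\[
\prod_{i\in J}\one\{\x_i\in L_i,\ \|\x_i-\X_a\|<\tau\}.
\]

\emph{Step 2: coordinates.} Write $\x_i=\X_a+\tau e^{-y_i/p}\boldsymbol\omega_i$, with $y_i>0$ and $\|\boldsymbol\omega_i\|=1$. Lebesgue measure on the ball becomes $(\tau^p/p)e^{-y_i}\,dy_i\,d\boldsymbol\omega_i$. Next write $y_i=tw_i$, where $t=\sum_{i\in J}y_i$ and $\mathbf w$ lies in the unit simplex. Then $\prod_idy_i=t^{m-1}\,dt\,d\mathbf w$, and $t$ is the statistic \eqref{eq:T}.

Let $\mathcal F$ be generated by the variables fixed in Step 1 together with $\mathbf w$ and the $\boldsymbol\omega_i$. The perturbed row \eqref{eq:path} equals $\X_a+\tau e^{-tw_i/p}\boldsymbol\omega_i$, so $\mathcal F$ determines the whole curve. Given $\mathcal F$, the density of $T_a$ is proportional to
\[
t^{m-1}e^{-t}\prod_{i\in J}\one\big\{\X_a+\tau e^{-tw_i/p}\boldsymbol\omega_i\in L_i\big\}.
\]

\emph{Step 3: monotonicity.} Each $L_i$ is convex and contains $\X_a$, so each indicator is nondecreasing in $t$. Their product equals one at the realized value of $T_a$. It therefore equals $\one\{t>t_0\}$ for some finite $t_0\ge0$, except possibly at $t=t_0$. \qed

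\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $\mathcal F$, and write $T=T_{a^*}$ and $\cS=\cS_{a^*}$. The set $\cS$ is now fixed, and $\X\in\A$ exactly when $T\in\cS$. We claim that
\begin{equation}
\label{eq:goal}
\Prob(p_{a^*}\le\alpha,\ \X\in\A\mid\mathcal F)\le\alpha\,\Prob(\X\in\A\mid\mathcal F).
\end{equation}
If $G_m(\cS)=0$, both sides vanish. Otherwise, $F(t)=G_m(\cS\cap(0,t])/G_m(\cS)$ is a continuous distribution function, and $p_{a^*}=F(T)$. Let $t_\alpha$ be the largest $t$ with $F(t)=\alpha$, so that $p_{a^*}\le\alpha$ exactly when $T\le t_\alpha$. Then
\[
\begin{aligned}
G_m\big(\cS\cap(t_0,t_\alpha]\big)
&=G_m(\cS)\max\{\alpha-F(t_0),0\}\\
&\le\alpha\,G_m(\cS)\{1-F(t_0)\}
=\alpha\,G_m\big(\cS\cap(t_0,\infty)\big).
\end{aligned}
\]
By Proposition~\ref{prop:gamma}, dividing by $G_m((t_0,\infty))$ gives \eqref{eq:goal}. Take expectations and use $\puni\ge p_{a^*}$. \qed

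\subsection{Proof of Proposition~\ref{prop:onerun}}

Keep the notation of the previous proof. Put $g(t)=t^{m-1}e^{-t}$ and $W(t)=\lambda^me^{-(\lambda-1)t}\one_\cS(\lambda t)$. Then $W(t)g(t)=\lambda g(\lambda t)\one_\cS(\lambda t)$, so
\[
\int_{t_0}^\infty W(t)\one_\cS(t)g(t)\,dt
\le\int_{\lambda t_0}^\infty\one_\cS(s)g(s)\,ds
\le\int_{t_0}^\infty\one_\cS(s)g(s)\,ds .
\]
Thus $\E\{W(T)\one_\A(\X)\mid\mathcal F\}\le\Prob(\X\in\A\mid\mathcal F)$. The event $\hat p_{a^*}\le\alpha$ implies $W(T)\ge1/\alpha$. Markov's inequality now gives \eqref{eq:goal} for $\hat p_{a^*}$, and validity follows as before.

For the second claim, suppose that $[T_a,\lambda T_a]\subseteq\cS_a$. The mass of $\cS_a$ below $T_a$ is at most $G_m((0,T_a])$, and its mass above $T_a$ is at least $G_m((T_a,\lambda T_a])$. Hence
\[
p_a\le\frac{G_m((0,T_a])}{G_m((0,\lambda T_a])}
=\frac{\int_0^{T_a}t^{m-1}e^{-t}\,dt}{\lambda^m\int_0^{T_a}t^{m-1}e^{-\lambda t}\,dt}
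\le\lambda^{-m}e^{(\lambda-1)T_a}.
\]
Since also $p_a\le1$, we have $p_a\le\hat p_a$. \qed

\section{Proofs for Section~\ref{sec:power}}
\label{app:power}

\paragraph{Preliminaries.} We use three standard Gaussian facts.
\begin{itemize}
\item A $\chi_p$ variable has mean between $\sqrt p-1$ and $\sqrt p$. It deviates from its mean by more than $s$, in a given direction, with probability at most $e^{-s^2/2}$.
\item A standard Gaussian matrix with at most $n$ rows and $p$ columns has operator norm at most $2(\sqrt n+\sqrt p)$ with probability at least $1-e^{-n/2}$.
\item If a Borel set has standard Gaussian measure $\Phi(z)$, then its closed $s$-neighborhood has measure at least $\Phi(z+s)$. This is the isoperimetric inequality \citep{BorellGauss}.
\end{itemize}
By the first fact, under any distribution in $\mathcal P(\delta)$, with probability at least $1-1/n$,
\begin{equation}
\label{eq:R}
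\|\X_i-\bmu_l\|\le R_n:=\sqrt p+2\sqrt{\log n}\qquad\text{for all }l\text{ and all }i\in\mathcal C_l.
\end{equation}

\paragraph{The standard algorithms are separating.} With $B=4$, every distance within a group is smaller than every distance between groups. The three linkages therefore complete each group before joining two of them.

For $k$-means, put $\gamma=\sqrt{2/\beta}$ and $B=4+2\gamma$. The given partition costs at most $nR^2$. Each center has an optimal centroid within distance $(1+\gamma)R$, since otherwise its group alone would cost more than $(\beta n/2)\gamma^2R^2=nR^2$. These $K$ centroids are distinct. Each row lies within $(2+\gamma)R$ of the centroid matched to its group, and farther than that from the others. So the optimal partition is the given one.

\subsection{Proof of Theorem~\ref{thm:power}}

\emph{Step 1: the perturbed data keep their clusters.} Assume \eqref{eq:R}. For $t\in[T_a,2T_a]$, the map \eqref{eq:path} moves a row at distance $\rho$ from the anchor by at most
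\[
\rho-\rho^2/\tau_a\le\tau_a-\rho\le2R_n .
\]
The last inequality holds because $\tau_a$ and $\rho$ are distances to two rows of the same group. Every perturbed row is thus within $3R_n$ of its group mean, and \eqref{eq:sep} gives $\delta>3BR_n$. So $[T_a,2T_a]\subseteq\cS_a$ for every $a$, and in particular $\X\in\A$. By Proposition~\ref{prop:onerun} and the inequality $m\log\lambda\ge\sqrt m-1/2$,
\begin{equation}
\label{eq:pbound}
\puni\le\phat\le\exp\Big\{\tfrac12-\sqrt m\,\big(1-\max_aT_a/m\big)\Big\}.
\end{equation}

\emph{Step 2: comparison with uniform order statistics.} In this step we do not assume \eqref{eq:R}. Fix $a$ and condition on $\X_a$. The distances from $\X_a$ to the $N\ge\beta n$ rows of the other tested group are independent, with a common continuous distribution function $F$. Each is a $1$-Lipschitz function of a standard Gaussian vector, because $\bSigma_l\preceq\I_p$. The isoperimetric inequality gives
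\[
\Phi^{-1}\{F(\rho+s)\}\ge\Phi^{-1}\{F(\rho)\}+s\qquad(\rho>0,\ s\ge0).
\]
Let $\rho_1<\rho_2<\cdots$ be the ordered distances, and put $V_j=F(\rho_j)$ and $z_j=\Phi^{-1}(V_j)$. The $V_j$ are the order statistics of $N$ uniform variables. Since $(\log\Phi)'(z)\ge|z|$ for $z<0$, on the event $z_{m+1}<0$ we have
\[
\rho_{m+1}-\rho_j\le z_{m+1}-z_j\le\frac{\log(V_{m+1}/V_j)}{|z_{m+1}|}\qquad(j\le m).
\]
Using $\log(\rho_{m+1}/\rho_j)\le(\rho_{m+1}-\rho_j)/\rho_1$, we obtain on that event
\begin{equation}
\label{eq:Tbound}
T_a\le\frac{p}{\rho_1|z_{m+1}|}\sum_{j=1}^m\log\frac{V_{m+1}}{V_j}.
\end{equation}

\emph{Step 3: all anchors at once.} The ratios $V_j/V_{m+1}$ are the order statistics of $m$ uniform variables, so the sum in \eqref{eq:Tbound} has distribution $G_m$. For fixed $\zeta>0$, it exceeds $(1+\zeta)m$ with probability at most $e^{-cm}$, where $c=\zeta-\log(1+\zeta)>0$. A binomial Chernoff bound gives
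\[
\Prob\{V_{m+1}>2(m+1)/N\}\le e^{-m/4}.
\]
Outside this last event, $z_{m+1}\le-\{1-o(1)\}\sqrt{2\log n}$.

Because $m\ge\log^2n$, both bounds hold for all anchors simultaneously with probability tending to one. On \eqref{eq:R} we also have $\rho_1\ge\delta-2R_n\ge(1+\epsilon)p/\sqrt{2\log n}$. Taking $\zeta$ small, we conclude that $\max_aT_a/m\le1/(1+\epsilon/2)$ with probability tending to one. None of the error bounds depends on the member of $\mathcal P(\delta)$. Substitution in \eqref{eq:pbound} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\bv$ to be the first coordinate vector, and let $n$ be large. Choose $\theta'$ with $\theta/(1-\sigma)<\theta'<1$, and put
\[
d=\frac{\theta'p}{\sqrt{2\log n}},\qquad \rho_\pm=\sqrt p\pm3\sqrt{\log n}.
\]
Since $p/\log n\to\infty$, we have $\rho_\pm\sim\sqrt p$ and $\sqrt p=o(\delta)$. In particular $R_n=o(\delta)$, so \eqref{eq:R} gives $\Prob_l(\A)\to1$.

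\emph{Step 1: a unimodal density.} Let $\mathbb B_\rho$ be the closed ball of radius $\rho$ about the origin. Let $M_\rho$ be the convex hull of $\mathbb B_\rho$ and the point $d\bv$. Define $f_1$ as the mixture of the uniform densities on $M_\rho$, where $\rho$ has the $\chi_{p+2}$ distribution conditioned on $[\rho_-,\rho_+]$. Define $f_2$ as the density of $\N_p(\delta\bv,\sigma^2\I_p)$ conditioned on $\delta\bv+\mathbb B_{\sigma\rho_+}$. Put
\[
f=wf_1+(1-w)f_2,\qquad w=n_1/n .
\]
The sets $M_\rho$ are convex and nested. Hence $f_1$ is unimodal, and it equals its maximum throughout $M_{\rho_-}$. That set contains the ball about $\delta\bv$ of radius $(1-\delta/d)\rho_-$. Since $1-\delta/d=1-\theta/\theta'>\sigma$, it contains the support of $f_2$.

For $h<w\max f_1$, it follows that $\{f>h\}=\{wf_1>h\}$. For $h\ge w\max f_1$, the set $\{f>h\}$ is a level set of $f_2$. Both are convex, so $f$ is unimodal.

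\emph{Step 2: the components are nearly Gaussian.} The identity $e^{-\|\y\|^2/2}=\int_{\|\y\|}^\infty\rho e^{-\rho^2/2}\,d\rho$ shows that $\N_p(\mathbf 0,\I_p)$ is the mixture of the uniform distributions on $\mathbb B_\rho$ with $\rho\sim\chi_{p+2}$. Each of the two conditionings in Step 1 removes probability $o(1/n)$. It remains to compare $M_\rho$ with $\mathbb B_\rho$.

We have $M_\rho=\mathbb B_\rho\cup W_\rho$, where $W_\rho$ is the cone with apex $d\bv$ and base $\mathbb B_\rho\cap\{y_1=\rho^2/d\}$. The base has radius $\rho(1-\rho^2/d^2)^{1/2}$. Let $v_p$ be the volume of the unit ball, and recall that $v_{p-1}/v_p\le\sqrt p$. For $\rho\in[\rho_-,\rho_+]$,
\[
\frac{\mathrm{vol}(W_\rho)}{\mathrm{vol}(\mathbb B_\rho)}
\le\frac{d}{p\rho}\,\frac{v_{p-1}}{v_p}\Big(1-\frac{\rho^2}{d^2}\Big)^{(p-1)/2}
\le2\exp\Big\{-\frac{(p-1)\rho_-^2}{2d^2}\Big\}
=n^{-1/\theta'^2+o(1)}.
\]
This is $o(1/n)$. So $f_1$ and $f_2$ are within $o(1/n)$ in total variation of $\N_p(\mathbf 0,\I_p)$ and $\N_p(\delta\bv,\sigma^2\I_p)$, respectively.

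\emph{Step 3: the algorithm finds the components.} Draw $n$ independent rows from $f$ by first drawing their component labels. Write $\Prob_f$ for the joint distribution of labels and rows. Let $\mathcal E$ be the event that the algorithm's partition differs from the partition by labels.

Put $R=\delta/(2B)$, so that $\rho_+=o(R)$. A draw from $f_2$ always lies within $R$ of $\delta\bv$. A point of $M_\rho$ with $y_1\le R/2$ has norm at most $R/2+\rho_+\le R$. The part of $M_\rho$ with $y_1>R/2$ is a copy of $W_\rho$ scaled by the factor
\[
\frac{d-R/2}{d-\rho^2/d}\le1-c,
\]
for a constant $c>0$. A draw from $f_1$ therefore has norm above $R$ with probability at most $(1-c)^p=o(n^{-2})$. By Hoeffding's inequality, each label occurs at least $\beta n/2$ times, except with exponentially small probability. The algorithm is separating, so $\Prob_f(\mathcal E)=o(1/n)$.

\emph{Step 4: conditioning on the selection.} Let $\A'$ be the event that the partition by labels is $\{\mathcal C_1,\mathcal C_2\}$. Let $N$ be the number of unordered partitions with block sizes $n_1$ and $n_2$. The symmetric difference $\A\triangle\A'$ is contained in $\mathcal E\cap(\A\cup\A')$. By exchangeability and equivariance,
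\[
\Prob_f(\A\triangle\A')\le\frac{2\Prob_f(\mathcal E)}{N},
\qquad
\Prob_f(\A')\ge\frac{\Prob\{\mathrm{Binomial}(n,w)=n_1\}}{N}\ge\frac1{(n+1)N}.
\]
The last inequality holds because $n_1$ is the mode of this binomial distribution. By Step 3, $\Prob_f(\A\triangle\A')=o\{\Prob_f(\A')\}$. The distributions given $\A$ and given $\A'$ thus differ by $o(1)$ in total variation.

Given $\A'$, the data follow a mixture of two product distributions. One has $f_1$ on $\mathcal C_1$ and $f_2$ on $\mathcal C_2$, and the other has the reverse. By Step 2, they are within $o(1)$ of $\Prob_1$ and $\Prob_2$ in total variation. Since $f$ is unimodal, a valid test satisfies
\[
\alpha\ge\E_f(\varphi\mid\A)\ge\min_l\E_l\varphi-o(1)\ge\min_l\E_l(\varphi\mid\A)-o(1).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

We use the following theorem of \citet{BorellConvex}. If a probability measure $P$ on $\R^p$ has a $(-1/p)$-concave density, then for all nonempty open convex sets $Z_1,Z_2$ and all $t\in[0,1]$,
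\begin{equation}
\label{eq:borell}
P\{(1-t)Z_1+tZ_2\}\ge\min\{P(Z_1),P(Z_2)\}.
\end{equation}
We also need a sufficient condition for $k$-means optimality. It is a version of the proximity conditions of \citet{KumarKannan} and \citet{Li}, and we prove the form that we use.

\begin{proposition}[A proximity condition]
\label{prop:prox}
Take a partition into $K$ clusters of sizes $n_1,\ldots,n_K$. Let the rows $\y_i$ of $\Y$ be the deviations of the observations from their cluster means. Suppose that the difference $\bDelta$ between the means of any two distinct clusters satisfies
\[
\|\bDelta\|^2>4\max_i|\bDelta^\top\y_i|+\frac{2\|\Y\|_{\op}^2}{\min_ln_l}.
\]
Then this partition is the unique minimizer of the $k$-means objective.
\end{proposition}

\begin{proof}
Let $\bPi$ be the projection that averages within the given clusters. Let $\bP$ be the corresponding projection for a different partition into $K$ clusters. Put $\mathbf M=\bPi\x$, so that $\x=\mathbf M+\Y$. The cost of the second partition minus the cost of the first is
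\[
\|(\I_n-\bP)\x\|_F^2-\|\Y\|_F^2=\langle\mathbf M+2\Y,(\I_n-\bP)\mathbf M\rangle-\|\bP\Y\|_F^2 .
\]
Since $\Y=(\I_n-\bPi)\Y$ and both projections have trace $K$,
\[
\|\bP\Y\|_F^2\le\|\Y\|_{\op}^2\,\mathrm{tr}\{\bP(\I_n-\bPi)\}=\|\Y\|_{\op}^2\,\langle\bPi,(\I_n-\bP)\bPi\rangle .
\]
The matrix $\I_n-\bP$ is the graph Laplacian with edge weights $P_{ij}\ge0$. The difference in cost is therefore at least
\[
\sum_{i<j}P_{ij}\Big\{\|\mathbf M_i-\mathbf M_j\|^2+2(\mathbf M_i-\mathbf M_j)^\top(\y_i-\y_j)-\|\Y\|_{\op}^2\|\bPi_i-\bPi_j\|^2\Big\}.
\]
The term in braces is zero if $i$ and $j$ share a given cluster. Otherwise it is positive by assumption, because $\|\bPi_i-\bPi_j\|^2\le2/\min_ln_l$. Some pair of the second kind has $P_{ij}>0$, since the two partitions differ and have the same number of clusters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix a partition $\Ch_1,\ldots,\Ch_K$ with $n_1,n_2>b$, and define the test relative to it. The non-probe rows determine the $\bc_l$, $D$, $Z$, and $\mathbf E$. Call them \emph{regular} if $D>0$, $\|\mathbf E\|_{\op}\le\eta D\sqrt n$, and all their residuals lie in $Z$. In this proof, put $\bv=2\eta D\,\bu_{21}$. By the definition of $Z$, both $Z+\bv$ and $Z-\bv$ are disjoint from $Z$.

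\emph{Step 1: the probes have room to move.} Suppose that the non-probe rows are regular and that every probe residual lies in $Z\cup(Z+\bv)\cup(Z-\bv)$. We show that $k$-means returns the fixed partition.

Rescale so that $D=1$, and put $\kappa=3/50$. Note that $\eta\le1/100$. All residuals satisfy $|\bu_{ll'}^\top\e_i|\le3\eta\le\kappa$ and $\|\e_i\|\le3\eta\sqrt{n/b}$. The mean of cluster $l$ is $\bc_l+\bs_l$, where $n_l\bs_l$ is the sum of its probe residuals. Hence
\[
\|\bs_l\|\le\kappa\sqrt{b/n}\le\kappa,\qquad\|\e_i\|\,\|\bs_l\|\le\kappa^2\qquad\text{for all }i\text{ and }l .
\]
A difference of cluster means has the form $\bDelta=d\,\bu_{ll'}+\bs_l-\bs_{l'}$ with $d\ge1$. A row $i$ of cluster $l''$ has $\y_i=\e_i-\bs_{l''}$. Therefore
\[
\|\bDelta\|\ge d-2\kappa,\qquad|\bDelta^\top\y_i|\le2\kappa d+4\kappa^2 .
\]
The matrix $\Y$ is a projection of the matrix of all $n$ residuals $\e_i$. So $\|\Y\|_{\op}^2\le\eta^2n+2b\cdot9\eta^2n/b=19\eta^2n$, and $2\|\Y\|_{\op}^2/\min_ln_l\le38\eta/50\le3\kappa^2$. Finally, $(d-2\kappa)^2>8\kappa d+19\kappa^2$ for every $d\ge1$. Proposition~\ref{prop:prox} applies.

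\emph{Step 2: validity.} Condition on the non-probe rows. If they are not regular, the test does not reject. Otherwise, let $P$ be the distribution with density $f$, and put $q_l=P(\bc_l+Z)$. The probes are independent draws from $P$, so the rejection conditions hold with probability $q_1^bq_2^b$.

Suppose that $q_1\le q_2$; the other case is symmetric, with $\bc_2-\bv$ in place of $\bc_1+\bv$. The point $\bc_1+\bv$ lies on the segment from $\bc_1$ to $\bc_2$, and $Z$ is convex. So \eqref{eq:borell} gives $P(\bc_1+\bv+Z)\ge q_1$. By Step 1, the fixed partition is returned with probability at least $(2q_1)^bq_2^b$. Averaging over the non-probe rows,
\[
\Prob(\text{the partition is returned and the test rejects})\le2^{-b}\,\Prob(\text{the partition is returned}).
\]
Since $2^{-b}\le\alpha$, summing over all partitions that contain $\Ch_1$ and $\Ch_2$ gives \eqref{eq:valid}.

\emph{Step 3: power.} Take the fixed partition to be the true one, and put $\xi^2=\log n+p/n$. For a non-probe, $\e_i$ is a centered Gaussian vector with covariance at most $\I_p$, independent of $\bc_1,\ldots,\bc_K$. For a probe in $\mathcal C_l$, the same is true of $\X_i-\bmu_l$. A union bound and the preliminary facts show that, with probability tending to one uniformly over $\mathcal P(\delta)$, event \eqref{eq:R} holds and
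\[
\begin{gathered}
\max_l\|\bc_l-\bmu_l\|\le R_n\sqrt{2/(\beta n)},\qquad
\|\mathbf E\|_{\op}\le2K(\sqrt n+\sqrt p),\\
\max_{i,\,l\ne l'}|\bu_{ll'}^\top\e_i|\le2\sqrt{\log n}+R_n\sqrt{2/(\beta n)} .
\end{gathered}
\]
On this event $\|\e_i\|\le2R_n$ for all $i$. Since $R_n^2\le8n\xi^2$, each of $\|\bc_l-\bmu_l\|$, $|\bu_{ll'}^\top\e_i|$, $\|\e_i\|/\sqrt n$, and $\|\mathbf E\|_{\op}/\sqrt n$ is at most $C_0\xi$, where $C_0=C_0(\beta,K)$. Also $\eta\ge\beta/50$ and $D\ge\delta-2C_0\xi$. If $\delta/\xi$ exceeds a constant depending on $C_0$, $\beta$, and $b$, all the rejection conditions hold. Step 1 then shows that $k$-means returns the true groups.
\end{proof}

\end{document}
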